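# Sparse Recovery via Bootstrapping: The Optimal Sample Size for Deterministic Bounded Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

JOBS estimates a sparse vector by fitting $K$ bootstrap samples of $L$ measurements under a joint-sparsity penalty and averaging the fits. Its known error bound assumes that every resampled matrix is a restricted isometry. For Hadamard matrices of order $n$ and sparsity $s$, this forces $L\gtrsim s\log s\log(n/s)$, however large $K$ is.

We remove the assumption. For every deterministic matrix with bounded entries and the robust null space property, JOBS is stable and robust once
$$L\gtrsim s\log(sK)+\frac{s\log s\,\log(n/s)}{K}.$$
This order is optimal for every $K$ when $s$ and $n/s$ exceed a fixed power of $\log n$. With logarithmically many samples, $L=O(s\log(s\log n))$ suffices, whereas Bagging needs $L\gtrsim s\log(n/s)$. We also replace the noise level in the error bound by a quantity that vanishes for random noise as the sample sizes grow.

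## 1 Introduction

Compressed sensing seeks a nearly $s$-sparse vector $x^\star\in\mathbb R^n$ from measurements $y=Ax^\star+z$, where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. The $\ell_1$ minimizer is accurate when $A$ has the Restricted Isometry Property (RIP) or, more generally, the Robust Null Space Property (RNSP) (Foucart & Rauhut, 2013).

Bagging solves an $\ell_1$ problem on each of $K$ bootstrap samples of size $L$ and averages the answers. JOBS (Liu et al., 2018) couples these problems through a row-sparsity norm. Our starting point is its analysis in Theorems 4 and 5 of *Sparse Recovery via Bootstrapping: Collaborative or Independent?* (Anonymous). Suppose that each resampled matrix, divided by $\sqrt L$, has RIP constant $\delta_{2s}\le\delta<\sqrt2-1$. In this normalization, those theorems give
$$\|x^J-x^\star\|_2\le C(\delta)\Big(\frac{\|e\|_1}{\sqrt s}+\frac{\|z\|_2}{\sqrt m}+\frac{\tau}{\sqrt L}\Big)\tag{1}$$
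with probability at least $1-\exp(-2K\tau^4/(L\|z\|_\infty^4))$. Here $x^J$ is the JOBS estimate and $e$ is the $s$-term approximation error.

This hypothesis asks each sample to be good enough on its own, and its cost is known. After work of Rudelson & Vershynin (2008) and Haviv & Regev (2017), Burstein et al. (2026) showed that $O(s\log(2s)\log(2en/s))$ random rows of a unitary matrix with entries of equal modulus have the RIP. For Hadamard matrices this is optimal (Błasiok et al., 2019), so no better RIP estimate can extend (1) to smaller $L$. Rudelson & Zhou (2013) treat anisotropic rows with more logarithms. For one fixed signal and isotropic rows, Candès & Plan (2011) need $O(s\log n)$ rows.

Joint sparsity is known to help in other models. Wang et al. (2013) reduce the sample size per task for support recovery with Gaussian designs. Heckel & Bölcskei (2012) assume independent random coefficients in the $K$ signals, whereas in JOBS the signals coincide. Lounici et al. (2011) obtain a noise factor $1+(\log n)/K$, under a restricted eigenvalue condition that every task must satisfy.

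In this paper we assume the RNSP only for $A$ and determine the order of $L$ that JOBS needs. The main new step is an inequality for the *mean* of the $K$ errors, which can hold when no single sample has the RIP. Its proof uses a convex potential of size $K+\log(n/s)$, so the cost of locating the support is paid once for all samples.

The proof borrows the decomposition into amplitude levels from Haviv & Regev (2017). Paying for all levels with one entropy potential is, to our knowledge, due to Burstein et al. (2026). We claim no novelty for $K=1$. Table 1 summarizes the comparison.

| | Bagging | JOBS, bound (1) | JOBS, this paper |
|---|---|---|---|
| Hypothesis of the error bound | RIP of every sample | RIP of every sample | RNSP of $A$, bounded entries |
| Order of $L$ for Hadamard $A$ | at least $s\log\frac ns$ (Theorem 8) | at least $s\log s\log\frac ns$ | $s\log(sK)+\frac sK\log s\log\frac ns$ |
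| Noise term | $\sigma$ | $\sigma$ | $\sigma\sqrt{\frac{s\log(en/s)}m+\frac{s\log\log n}L}$ |

Table 1: The bounds of (Anonymous) and of this paper. The last row is for Gaussian noise of variance $\sigma^2$ and $K=\lceil\log n\rceil$.

**NOTATIONS:** We take $1\le s<n$. The data $A,x^\star,z$ are deterministic. The bootstrap samples $\mathcal I_1,\dots,\mathcal I_K$ consist of $L$ indices each, all independent and uniform on $\{1,\dots,m\}$. The operation $[\mathcal I_j]$ extracts the corresponding rows. Put
$$|v|_A=\|Av\|_2/\sqrt m,\qquad |v|_j=\|A[\mathcal I_j]v\|_2/\sqrt L .$$
For $V=(v_1,\dots,v_K)\in\mathbb R^{n\times K}$, put
$$w_i(V)=\Big(\frac1K\sum_jv_{ij}^2\Big)^{1/2},\qquad \|V\|=\sum_iw_i(V),\qquad R(V)=\Big(\frac1K\sum_j|v_j|_j^2\Big)^{1/2}.$$
Thus $\|V\|=K^{-1/2}\|V\|_{1,2}$. A subscript $S$ sets the rows outside $S$ to zero. We write $\|g\|_{(s)}$ for the Euclidean norm of the $s$ entries of $g$ of largest magnitude, and
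$$\|z\|_\psi=\inf\Big\{b>0:\frac1m\sum_re^{z_r^2/b^2}\le2\Big\}\le2\|z\|_\infty .$$

**The method:** Let $\operatorname{res}(X)^2=\frac1{KL}\sum_j\|y[\mathcal I_j]-A[\mathcal I_j]x_j\|_2^2$. JOBS takes any solution $\widehat X$ of one of the programs
$$\min_X\ \|X\|\quad\text{subject to}\quad\operatorname{res}(X)\le\epsilon,\tag{2}$$
$$\min_X\ \tfrac12\operatorname{res}(X)^2+\lambda\|X\|,\tag{3}$$
and returns $x^J=\frac1K\sum_j\widehat x_j$. We write $X^\star=(x^\star,\dots,x^\star)$. Then $\widehat\sigma=\operatorname{res}(X^\star)$ is the root mean square of the resampled noise.

## 2 Theoretical Results

### 2.1 Correctness of JOBS via an Averaged Transfer Property (ATP)

**Definition 1 (RNSP)** *The matrix $A$ has the RNSP of order $s$ with constant $\rho\in(0,1)$ if*
$$\|v_T\|_2\le\rho s^{-1/2}\|v_{T^c}\|_1+|v|_A\qquad\text{for all }v\in\mathbb R^n,\ |T|\le s.$$

The usual definition has a constant in front of $|v|_A$, which we absorb by rescaling $(A,y,z)$. If $\delta_{2s}(A/\sqrt m)\le\delta<1/\sqrt2$, the property holds with $\rho$ and the scale factor depending only on $\delta$ (Ranjan & Vidyasagar, 2016).

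Throughout, $A$ has this property, and
$$\mu=\max_{r,i}A_{ri}^2,\qquad\kappa=\mu s,\qquad\alpha=(1-\rho)/24 .$$
Testing Definition 1 on a coordinate vector gives $\mu\ge1$. "Bounded entries" means $\mu=O(1)$, although the theorems hold for every $\mu$. Unless stated otherwise, $C,c>0$ depend only on $\rho$ and may change between occurrences.

**Definition 2 (ATP)** *The bootstrap samples have the ATP at a set $S$ of size $s$ if*
$$\frac1K\sum_j|v_j|_A\le24R(V)+\alpha s^{-1/2}\|V_{S^c}\|\qquad\text{for all }V\in\mathbb R^{n\times K}.\tag{4}$$

The plain mean on the left matters. If $V$ has one nonzero column, the left side scales as $1/K$ and the right side as $1/\sqrt K$. Hence (4) asks little of any single sample.

**Theorem 3 (Correctness of JOBS)** *Suppose that the ATP holds at $S$, that $x^\star$ is supported on $S$, and that $z=0$. Then $X^\star$ is the only solution of (2) with $\epsilon=0$.*

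The proof is in Appendix D.

### 2.2 The ATP of Bootstrap Samples

**Proposition 4 (ATP for JOBS)** *Fix $S$ of size $s$. If*
$$L\ge C\kappa\log(2\kappa)\Big(1+\frac{\log(en/s)}K\Big),\tag{5}$$
*then the ATP holds at $S$ with probability at least $1-3Kse^{-cL/\kappa}$.*

The proof occupies Appendices B and C.

### 2.3 Noisy Recovery for JOBS

The following is our main result. The natural choice of $S$ is the set of the $s$ largest entries of the signal.

**Theorem 5 (JOBS: error bound at the optimal bootstrap size)** *Fix $S$ of size $s$, a noise vector $z$ and $\eta\in(0,1)$. Suppose that*
$$L\ge C\kappa\Big(\log\frac{2\kappa K}\eta+\frac{\log(2\kappa)\log(en/s)}K\Big),\tag{6}$$
*and put*
$$\nu=\Big\|\frac{A^Tz}m\Big\|_{(s)}+\|z\|_\psi\sqrt{\frac\kappa L\Big(\log\frac{2K}\eta+\frac{\log n}K\Big)} .$$
*With probability at least $1-\eta$, the following hold for all $x^\star\in\mathbb R^n$, where $e=x^\star_{S^c}$.*

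*(a) If $\epsilon\ge\widehat\sigma$, every solution of (2) satisfies*
$$\|x^J-x^\star\|_2\le C\big(s^{-1/2}\|e\|_1+\epsilon\big).$$

*(b) If $\lambda>0$ and $\sqrt s\lambda\ge C\min\{\widehat\sigma,\nu\}$, every solution of (3) satisfies*
$$\|x^J-x^\star\|_2\le C\big(s^{-1/2}\|e\|_1+\sqrt s\lambda\big).$$

By Hoeffding's inequality, $\widehat\sigma\le\|z\|_2/\sqrt m+\tau/\sqrt L$ with the probability stated after (1). So part (a) gives (1), up to the constant and the extra failure probability $\eta$, with no hypothesis on the resampled matrices.

Part (b) also improves the noise term. Let $\mu=O(1)$, fix $\eta$, and let $z$ have independent $\mathcal N(0,\sigma^2)$ entries. Standard Gaussian estimates give $\|z\|_\psi=O_P(\sigma)$ and $\|A^Tz/m\|_{(s)}=O_P(\sigma\sqrt{s\log(en/s)/m})$. For $K=\lceil\log n\rceil$, this yields the last entry of Table 1.

The next theorem covers all supports at once and allows $K\to\infty$ with $L$ fixed. The price is an additive term.

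**Theorem 6 (JOBS: error bound for all supports)** *Let $1\le k\le K$ be an integer, and suppose that*
$$L\ge C\kappa\Big(\log\frac{2\kappa K}k+\frac{\log(2\kappa)\log(en/s)}k\Big).$$
*With probability at least $1-e^{-ckL/\kappa}$, both bounds of Theorem 5 hold simultaneously for all $S$ of size $s$, all $x^\star$ and all $z$, with $\min\{\widehat\sigma,\nu\}$ replaced by $\widehat\sigma$ and $\|e\|_1$ replaced by $\|e\|_1+\frac{k-1}K\|x^\star\|_1$.*

Both theorems are proved in Appendix D.

### 2.4 Lower Bounds for JOBS and for Bagging

In this section $m=n=2^d$ and $A_{ri}=(-1)^{\langle r,i\rangle}$ for $r,i\in\mathbb F_2^d$. Then $|v|_A=\|v\|_2$, so the RNSP holds and $\mu=1$. Let $S\subset\mathbb F_2^d$ be a subspace with $s\ge4$ elements, and let $z=0$.

**Theorem 7 (JOBS: optimality of the bootstrap size)** *Consider (2) with $\epsilon=0$.*

*(i) There is a fixed $x^\star$ supported on $S$ for which $\mathbb P\{x^J=x^\star\}\le e^{L/(s-1)}/(sK)$.*

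*(ii) For each $C_0\ge1$ there is $c_0>0$ with the following property. Suppose that $(\log n)^{13}\le s\le n/(\log n)^{13}$ and $KL\le c_0s\log s\log(n/s)$. Then, with probability tending to one as $n\to\infty$, some $x^\star$ has*
$$\|x^J-x^\star\|_2>C_0s^{-1/2}\|x^\star\|_1 .$$

*Consequently, for $s$ in this range and large $n$, the conclusion of Theorem 5(a) can hold with constant $C_0$ and probability $1/2$ only if*
$$L\ge c(C_0)\Big(s\log(sK)+\frac{s\log s\log(n/s)}K\Big).$$

**Theorem 8 (Bagging: lower bound for every $K$)** *Let $x^B$ be the average of $K$ basis pursuit or LASSO estimates. Each is computed from its own bootstrap sample alone, with any rule for tuning and for breaking ties. If $L\le\frac12s\log_2(n/s)$, there is a fixed nonzero $s$-sparse $x^\star$ with*
$$\mathbb E\|x^B-x^\star\|_2\ge\tfrac14\|x^\star\|_2 .$$

The proofs are in Appendix E.

**JOBS vs Bagging bounds:** By Theorem 5, JOBS recovers the signal of Theorem 8 exactly, with probability $0.99$, using $K=\lceil\log n\rceil$ and $L=O(s\log(s\log n))$. When $s=n^{o(1)}$ and $n$ is large, Bagging has constant relative error at this $L$ for every $K$. This is a separation between the two estimators themselves, and not only between their upper bounds.

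### 2.5 Choice of the Parameters $(L,K)$

Let $\mu=O(1)$ and $s\ge\log n$, and fix $\eta$. The size required by (6) falls in proportion to $1/K$ until $K$ is about $\log(en/s)$, where it reaches $O(s\log s)$. Throughout this range, the total number of draws is
$$KL=O\big(s\log s\log(en/s)\big),$$
which is the cost of a single restricted isometry.

Beyond this range the required $L$ grows like $s\log(sK)$, and by Theorem 7(i) exact recovery can be lost if $K\to\infty$ with $L$ fixed. Theorem 6 limits the damage. Take $k=\lceil\phi K\rceil$ with $0<\phi\le1$. If $L\ge C\kappa\log(2\kappa/\phi)$ and $K\ge\phi^{-1}\log(en/s)$, the additional error is at most $C\phi s^{-1/2}\|x^\star\|_1$, with failure probability at most $e^{-c\phi KL/\kappa}$.

## 3 Conclusion

For matrices with bounded entries we have shown that: (i) the RNSP of the full matrix suffices for JOBS; (ii) condition (6) gives the optimal order of $L$ for every $K$, in the range of Theorem 7; (iii) the noise level in (1) can be replaced by $\nu$; (iv) JOBS succeeds at bootstrap sizes where Bagging fails.

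We have not optimized the constants, and we do not claim that $\nu$ or the dependence on $\mu$ is optimal. The second term of (6) is shown to be necessary for guarantees that, like Theorem 5, hold for all tails $e$ at once.

## References

Anonymous. Sparse recovery via bootstrapping: collaborative or independent? Manuscript under double-blind review.

A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.

W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

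I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

L. Liu, S. Chin, and T. D. Tran. JOBS: joint-sparse optimization from bootstrap samples. arXiv:1810.03743, 2018.

K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39, 2011.

S. Ranjan and M. Vidyasagar. Tight performance bounds for compressed sensing with conventional and group sparsity. arXiv:1606.05889, 2016.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*, 59, 2013.

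J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

W. Wang, Y. Liang, and E. P. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.

## Appendix A: Preliminary Results

We use three published results.

**(P1)** (Tropp, 2012, Theorem 1.1.) If $b_1,\dots,b_L\in\mathbb R^s$ are independent, $\mathbb Eb_lb_l^T=I$ and $\|b_l\|_2^2\le\kappa$, then
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_lb_lb_l^T\Big)\le L/4\Big\}\le se^{-L/(4\kappa)}.$$

**(P2)** (Vershynin, 2018, Proposition 2.6.1 and Lemma 2.6.8.) Let $Y_1,\dots,Y_L$ be independent with $\mathbb Ee^{Y_l^2/b}\le2$. Then $Y=\frac1L\sum_l(Y_l-\mathbb EY_l)$ satisfies $\mathbb Ee^{LY^2/(Cb)}\le2$, with $C$ absolute.

**(P3)** (Błasiok et al., 2019, Theorem 3.1.) There is an absolute $c_1>0$ with the following property. Let $s'$ be a power of two with $\min\{s',n/s'\}\ge(\log_2n)^{12}$. Keep each row of the Hadamard matrix independently with probability $p\le c_1(s'/n)\log s'\log(n/s')$. With probability $1-o(1)$, the kept rows annihilate a nonzero $s'$-sparse vector.

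We also need the following consequence of the RNSP:
$$\|v\|_2\le2|v|_A+2s^{-1/2}\|v_{S^c}\|_1\qquad(|S|\le s).\tag{7}$$
To see this, let $T$ index the $s$ largest entries of $v$ in magnitude, and let $b$ be half the right side. Then $\|v_{T^c}\|_1\le\|v_{S^c}\|_1$, so $\|v_T\|_2\le b$. Moreover, $\|v_{T^c}\|_2^2\le\|v_{T^c}\|_1\,s^{-1/2}\|v_T\|_2\le b^2$.

## Appendix B: A Sampling Lemma

The next lemma is a one-sided form of the entropic argument credited in the introduction, stated for a general convex potential. Its proof uses the classical ghost sample and a compression count in the manner of Littlestone & Warmuth (1986).

**Lemma 9** *Let $\omega_1,\dots,\omega_N$ be independent random points of a finite set $\Omega$. Let $\mathcal C$ be a compact convex subset of a Euclidean space, and let $\xi\mapsto f_\xi\in\mathbb R^\Omega$ be linear. Suppose that a continuous $\Phi:\mathcal C\to[0,D]$ satisfies*
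$$\Phi\Big(\frac{\xi+\zeta}2\Big)\le\frac{\Phi(\xi)+\Phi(\zeta)}2-\frac18\|f_\xi-f_\zeta\|_\infty^2\qquad(\xi,\zeta\in\mathcal C).\tag{8}$$
*Let $M,\beta>0$ satisfy $M^2\ge4\beta$ and*
$$N\beta\ge C_1\big(D\log(M^2/\beta)+M^2\big),\tag{9}$$
*where $C_1$ is a large absolute constant. Put $u=N\beta/(1000M^2)$. With probability at least $1-2e^{-u}$, every $f=f_\xi$ with $\xi\in\mathcal C$, $\|f\|_\infty\le M$ and $\sum_t\mathbb Ef(\omega_t)^2\ge N\beta$ satisfies*
$$\sum_tf(\omega_t)^2\ge N\beta/512 .$$

**Proof.** *Step 1: the ghost sample.* Let $(\omega'_t)$ be an independent copy of $(\omega_t)$. For a fixed $f$ as in the statement, the variance of $\sum_tf(\omega_t')^2$ is at most $M^2$ times its mean. By Chebyshev's inequality, this sum is at least $N\beta/2$ with probability at least $1-4M^2/(N\beta)\ge1/2$.

It therefore suffices to show that, with probability at least $1-e^{-u}$, all $f=f_\xi$ with $\|f\|_\infty\le M$ satisfy
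$$\sum_tf(\omega'_t)^2\le\frac38N\beta+64\sum_tf(\omega_t)^2.\tag{10}$$
Indeed, a counterexample to the lemma violates (10) with conditional probability at least $1/2$.

Generate the two samples by drawing $N$ pairs and then tossing independent fair coins to decide which member of each pair is the ghost $\omega'_t$. Condition on the $2N$ points, counted with multiplicity, so that only the coins are random.

*Step 2: short descriptions of level sets.* Put $M_i=2^{-i}M$, and let $H$ be the least integer with $M_H^2\le\beta/16$. For $|x|\le M$,
$$x^2\le\frac\beta4+16\sum_{i=1}^HM_i^2\mathbf 1\{|x|\ge2M_i\},\qquad\sum_{i=1}^HM_i^2\mathbf 1\{|x|>M_i\}\le\frac43x^2.\tag{11}$$

A *condition of level $i$* on $\zeta\in\mathcal C$ has the form $f_\zeta(\omega)\in I$. Here $\omega$ is one of the $2N$ points and $I$ is one of the intervals
$$(-\infty,-2M_i],\qquad[-M_i,M_i],\qquad[2M_i,\infty).$$
There are $6NH$ conditions in all. For each satisfiable set $G$ of conditions, fix a minimizer $\zeta_G$ of $\Phi$ subject to $G$. Let $E(G,i)$ consist of the points at which $|f_{\zeta_G}|\ge\frac32M_i$. These objects do not depend on the coins.

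Given $f=f_\xi$, start from $G=\emptyset$ and process the levels $i=1,\dots,H$ in order. At level $i$, look for a condition of that level which $\xi$ satisfies and for which $f_{\zeta_G}(\omega)$ is at distance at least $M_i/2$ from $I$. Add it to $G$, and repeat until none remains. Each added condition is new, so this terminates. Call the resulting set $G_i$. The stopping rule gives
$$\{|f|\ge2M_i\}\subset E(G_i,i)\subset\{|f|>M_i\}.\tag{12}$$

Suppose that one addition at level $i$ turns $G$ into $G'$. The midpoint of $\zeta_G$ and $\zeta_{G'}$ satisfies $G$, so its potential is at least $\Phi(\zeta_G)$. By (8),
$$\Phi(\zeta_{G'})\ge\Phi(\zeta_G)+M_i^2/16 .$$
If $n_i$ conditions are added at level $i$, it follows that $\sum_in_iM_i^2\le16D$. Since $|G_i|=n_1+\dots+n_i$,
$$\sum_i|G_i|M_i^2\le\tfrac43\cdot16D\le22D.\tag{13}$$

*Step 3: a weighted union bound.* Let $Y(G,i)$ be the number of ghost points in $E(G,i)$ minus three times the number of its other points. Each pair contributes to $\mathbb Ee^{Y(G,i)/2}$ a factor equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. Hence this expectation is at most $1$.

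With $p=u/(6NH)$ we obtain
$$\mathbb E\sum_{i,G}2^{-i}p^{|G|}e^{Y(G,i)/2}\le(1+p)^{6NH}\le e^u .$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$Y(G,i)\le2|G|\log(1/p)+4u+2i\qquad\text{for all }G,i.$$
On this event, (11)–(13) give
$$\begin{aligned}\sum_tf(\omega'_t)^2-64\sum_tf(\omega_t)^2&\le\frac{N\beta}4+16\sum_iM_i^2\,Y(G_i,i)\\&\le\frac{N\beta}4+704D\log\frac1p+\frac{64}{3000}N\beta+16M^2 .\end{aligned}$$
Here $1/p=6000HM^2/\beta$, so $\log(1/p)=O(\log(M^2/\beta))$. By (9), the last three terms total at most $N\beta/8$ when $C_1$ is large. This proves (10). ∎

## Appendix C: Proof of Proposition 4

For a positive probability vector $\theta$, put $\|v\|_\theta^2=\sum_iv_i^2/\theta_i$. By Cauchy–Schwarz, $\|v\|_1\le\|v\|_\theta$. These norms come from the variational formula for the $\ell_{1,2}$ norm (Argyriou et al., 2008).

Set $\beta=\alpha^2/s$. Call $U\in\mathbb R^{n\times K}$ a *witness for $S$* if, for some positive probability vector $\theta$ on $S^c$,
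$$\|u_{j,S^c}\|_\theta\le1\ \text{ and }\ |u_j|_j\le\tfrac1{24}|u_j|_A\ \text{ for all }j,\qquad\frac1K\sum_j|u_j|_A^2=\beta.\tag{14}$$

**Lemma 10** *Assume (5). A witness for $S=\emptyset$ exists with probability at most $2e^{-cKL/\kappa}$. A witness for a fixed $S$ of size $s$ exists with probability at most $3Kse^{-cL/\kappa}$.*

**Proof.** *Step 1: a convex set containing the witnesses.* Let $U$ be a witness. By (7), $\|u_j\|_2\le2|u_j|_A+2s^{-1/2}$, and hence
$$\|U\|_F^2\le16K/s.\tag{15}$$
Extend $\theta$ by zero on $S$. Put $\theta_i'=\frac12\min\{\theta_i,K/s\}+b/n$, where $b\in[\frac12,1]$ is chosen so that $\sum_i\theta'_i=1$. Then $1/(2n)\le\theta'_i\le2K/s$, and
$$\|u_{j,S^c}\|_{\theta'}^2\le2+\frac{2s}K\|u_j\|_2^2\le34 .$$

Let $\mathcal C$ be the set of triples $(\theta,P,Q)$, with $P,Q\in\mathbb R^{n\times K}$, such that:

- $\theta$ is a probability vector with $1/(2n)\le\theta_i\le2K/s$ for all $i$;
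- $P=P_S$ and $\|P\|_F^2\le16K/s$;
- $\|q_j\|_\theta^2\le36$ for all $j$.

This set is compact. It is convex because $(q,\theta)\mapsto\|q\|_\theta^2$ is jointly convex. It contains $(\theta',U_S,U_{S^c})$.

*Step 2: the potential.* On $\mathcal C$ define
$$\Psi=\frac s2\|P\|_F^2+\frac12\sum_j\|q_j\|_\theta^2+36\sum_i\theta_i\log(n\theta_i).$$
Then $0\le\Psi\le26K+36\log(2Kn/s)$. The second derivative in the direction $(\dot\theta,\dot P,\dot Q)$ is
$$\Psi''=s\|\dot P\|_F^2+\sum_j\|\dot q_j-q_j\dot\theta/\theta\|_\theta^2+36\|\dot\theta\|_\theta^2,$$
where products and quotients are entrywise. For each $j$, Cauchy–Schwarz gives
$$\|\dot p_j+\dot q_j\|_1\le\sqrt s\|\dot p_j\|_2+\|\dot q_j-q_j\dot\theta/\theta\|_\theta+\|q_j\|_\theta\|\dot\theta\|_\theta\le\sqrt{3\Psi''}.\tag{16}$$
Thus a single entropy term serves all $K$ columns.

On $\Omega=\{1,\dots,K\}\times\{1,\dots,m\}$, put $f_{(\theta,P,Q)}(j,r)=(A(p_j+q_j))_r$. By (16), $\|\dot f\|_\infty^2\le3\mu\Psi''$. Therefore $\Phi=3\mu\Psi$ satisfies (8), with
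$$D\le C\mu\big(K+\log(en/s)\big).$$

Take the $N=KL$ independent points $(j,r)$ with $r$ running through $\mathcal I_j$. By (14), the function $f$ of a witness has $\sum_t\mathbb Ef(\omega_t)^2=N\beta$, the expectation being taken with $f$ held fixed. It also has $\sum_tf(\omega_t)^2\le N\beta/576$. So Lemma 9 excludes the witness once we bound
$$\|f\|_\infty\le\sqrt\mu\,\max_j\big(1+\sqrt s\|u_{j,S}\|_2\big).\tag{17}$$

*Step 3: the case $S=\emptyset$.* By (17) we may take $M=2\sqrt\mu$. Then $M^2/\beta=4\kappa/\alpha^2$, so (5) implies (9). Also $u\ge cKL/\kappa$. This proves the first claim.

*Step 4: the case $|S|=s$.* The RNSP gives $\|p\|_2\le|p|_A$ for $p$ supported on $S$. Hence the Gram matrix $\Sigma$ of the columns of $A/\sqrt m$ indexed by $S$ satisfies $\Sigma\succeq I$. Apply (P1) to the sampled rows, restricted to $S$ and multiplied by $\Sigma^{-1/2}$. Outside an event of probability $Kse^{-L/(4\kappa)}$, we get $|p|_A\le2|p|_j$ for all $j$ and all such $p$.

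For a witness, write $p=u_{j,S}$ and $q=u_{j,S^c}$. Both $|q|_A$ and $|q|_j$ are at most $\sqrt\mu$, so
$$|p|_A\le2|u_j|_j+2\sqrt\mu\le\tfrac1{12}\big(|p|_A+\sqrt\mu\big)+2\sqrt\mu .$$
Thus $\|p\|_2\le3\sqrt\mu$. Together with (15) and (17), this gives
$$\|f\|_\infty\le M:=5\sqrt{\mu\min\{K,\kappa\}} .$$
Now $M^2/\beta\le25\kappa^2/\alpha^2$ and $M^2\le25\mu K$. So (5) implies (9), and $u\ge cL/\kappa$. Adding the two failure probabilities proves the second claim. ∎

**Proof of Proposition 4.** Suppose that there is no witness for $S$. By continuity, it suffices to prove (4) when $V$ has no zero entry. Put $\theta_i=w_i(V)/\|V_{S^c}\|$ for $i\notin S$, and $b_j=\|v_{j,S^c}\|_\theta$. Then
$$\frac1K\sum_jb_j^2=\|V_{S^c}\|^2.\tag{18}$$

Let $\mathcal J=\{j:|v_j|_j\le|v_j|_A/24\}$. Define $u_j=v_j/b_j$ for $j\in\mathcal J$ and $u_j=0$ otherwise. We must have $\frac1K\sum_j|u_j|_A^2<\beta$, since otherwise scaling $U$ down would give a witness. By Cauchy–Schwarz and (18),
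$$\frac1K\sum_{j\in\mathcal J}|v_j|_A\le\sqrt\beta\,\|V_{S^c}\| .$$
The remaining indices contribute at most $24R(V)$. This is (4), and Lemma 10 bounds the failure probability. ∎

## Appendix D: Proofs of Theorems 3, 5 and 6

Fix $S$ of size $s$. Let $V=\widehat X-X^\star$, $\bar v=x^J-x^\star$ and $R=R(V)$. For $i\in S$, choose $\varsigma_i\in\{\pm1\}$ with $\varsigma_ix_i^\star=|x_i^\star|$, and put $d_i=w_i(\widehat X)-\varsigma_ix_i^J\ge0$. Direct expansion gives
$$w_i(\widehat X)-|x_i^\star|=d_i+\varsigma_i\bar v_i,\qquad w_i(V)^2=(d_i+\varsigma_i\bar v_i)^2+2|x_i^\star|d_i.\tag{19}$$
Set $\gamma=6\alpha=(1-\rho)/4$ and
$$a=\frac1K\sum_j|v_j|_A,\qquad h=\frac1K\sum_j\|v_{j,S}\|_2,\qquad t=\frac1{\sqrt s}\Big(\|V_{S^c}\|+\sum_{i\in S}d_i\Big),$$
$$\mathcal E=\frac1K\sum_j\|v_j\|_2\ge\|\bar v\|_2,\qquad Z=\frac1{KL}\sum_j\langle z[\mathcal I_j],A[\mathcal I_j]v_j\rangle\le\widehat\sigma R .$$
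Note that $\|\bar v_S\|_1\le\sqrt s\,h$ and $\frac1K\sum_j\|v_{j,S^c}\|_1\le\sqrt s\,t$.

**Lemma 11** *Suppose that, for some $F\ge0$,*
$$a\le24R+\gamma(h+t+F).\tag{20}$$
*Put $B=2s^{-1/2}\|e\|_1+F$. Then $\mathcal E\le C(R+t+F)$. Moreover:*

*(a) if $\widehat X$ solves (2) with $\epsilon\ge\widehat\sigma$, then $\mathcal E\le C(B+\epsilon)$;*

*(b) if $\widehat X$ solves (3) with $\lambda>0$ and $Z\le\gamma\sqrt s\lambda(R+t)$, then $\mathcal E\le C(B+\sqrt s\lambda)$.*

**Proof.** Averaging the RNSP over the columns gives $h\le\rho t+a$. With (20), this yields $(1-\gamma)h\le(1-3\gamma)t+24R+\gamma F$, and therefore
$$h\le(1-2\gamma)t+32R+F .$$
Averaging (7) now gives $\mathcal E\le2a+2t\le C(R+t+F)$.

Use (19) on $S$ and the triangle inequality on $S^c$ to get
$$\frac{\|\widehat X\|-\|X^\star\|}{\sqrt s}\ge t-h-\frac{2\|e\|_1}{\sqrt s}\ge2\gamma t-32R-B.\tag{21}$$

In case (a), $X^\star$ is feasible. So the left side of (21) is at most zero, and $R\le2\epsilon$. Hence $t\le C(B+\epsilon)$, and the claim follows.

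In case (b), write $\ell=\sqrt s\lambda$. Comparing the objective at $\widehat X$ and at $X^\star$ gives
$$\tfrac12R^2+\lambda\big(\|\widehat X\|-\|X^\star\|\big)\le Z .$$
By (21),
$$\tfrac12R^2+\gamma\ell t\le33\ell R+\ell B\le\tfrac14R^2+33^2\ell^2+\ell B .$$
Thus $R+t\le C(B+\ell)$, and the claim follows. ∎

**Proof of Theorem 3.** The ATP implies (20) with $F=0$. Lemma 11(a) then gives $\mathcal E=0$. ∎

**Proof of Theorem 5.** By (6) and Proposition 4, the ATP holds at $S$ with probability at least $1-\eta/2$. On this event (20) holds with $F=0$, which proves (a). For (b), since $Z\le\widehat\sigma R$, it remains to show that $Z\le C\nu(R+t)$. We may assume $z\ne0$.

Put $g=A^Tz/m$ and $\Delta_j=A[\mathcal I_j]^Tz[\mathcal I_j]/L-g$. By (P2), $\mathbb Ee^{\Delta_{ij}^2/b}\le2$ with $b=C\mu\|z\|_\psi^2/L$. Convexity of the exponential and independence in $j$ give, respectively,
$$\mathbb E\exp\big(\|\Delta_{j,S}\|_2^2/(sb)\big)\le2,\qquad\mathbb E\exp\Big(\sum_j\Delta_{ij}^2/b\Big)\le2^K .$$
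By Markov's inequality and union bounds, with probability at least $1-\eta/2$,
$$\max_j\|\Delta_{j,S}\|_2^2\le sb\log\frac{8K}\eta\le C\nu^2,\qquad\max_iw_i(\Delta)^2\le b\Big(\log2+\frac{\log(4n/\eta)}K\Big)\le\frac{C\nu^2}s .$$
This event does not depend on $x^\star$. On it, $\frac1K\sum_j\langle\Delta_j,v_j\rangle\le C\nu(h+t)$.

Separating the $s$ largest entries of $g$ gives
$$\langle g,\bar v\rangle\le\|g\|_{(s)}\big(\|\bar v\|_2+s^{-1/2}\|\bar v\|_1\big)\le\nu(2\mathcal E+t).$$
We have $Z=\langle g,\bar v\rangle+\frac1K\sum_j\langle\Delta_j,v_j\rangle$ and $h\le\mathcal E\le C(R+t)$. Hence $Z\le C\nu(R+t)$, and Lemma 11(b) applies. ∎

**Proof of Theorem 6.** Apply the first claim of Lemma 10 to every subfamily of $k$ bootstrap samples, with $k$ in place of $K$. There are at most $(eK/k)^k$ subfamilies. By the hypothesis on $L$, with probability at least $1-e^{-ckL/\kappa}$ none of them has a witness for $\emptyset$. Work on this event, and put $\phi=(k-1)/K$.

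For a positive probability vector $\theta$ on $\{1,\dots,n\}$, define
$$\Lambda_j=\max\big\{|v|_A^2:\ \|v\|_\theta\le1,\ |v|_j\le|v|_A/24\big\}.$$
By homogeneity, every $v$ satisfies
$$|v|_A\le24|v|_j+\sqrt{\Lambda_j}\,\|v\|_\theta.\tag{22}$$
Any $k$ of the numbers $\Lambda_j$ sum to less than $k\beta$, since otherwise the rescaled maximizers would form a witness. Hence $\mathcal J=\{j:\Lambda_j\ge\beta\}$ has at most $k-1$ elements. Moreover $\sum_{j\in\mathcal J}\Lambda_j\le2(k-1)\beta$: the sum is empty if $k=1$, and is at most $k\beta$ otherwise.

Suppose first that $V$ has no zero row, and take
$$\theta_i=\frac13\Big(\frac{\mathbf 1\{i\in S\}}s+\frac{\mathbf 1\{i\notin S\}\,w_i(V)}{\|V_{S^c}\|}+\frac{w_i(V)}{\|V\|}\Big).$$
The computation in (18) gives
$$\frac1K\sum_j\|v_j\|_\theta\le\sqrt3\big(\sqrt s\,h+\|V_{S^c}\|\big),\qquad\frac1K\sum_j\|v_j\|_\theta^2\le3\|V\|^2 .$$
Average (22) over $j$. Use the first bound outside $\mathcal J$, and Cauchy–Schwarz with the second bound on $\mathcal J$. This gives
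$$a\le24R+\sqrt3\,\alpha\big(h+s^{-1/2}\|V_{S^c}\|\big)+\sqrt6\,\alpha\sqrt{\phi/s}\,\|V\|.\tag{23}$$
By continuity, (23) holds for all $V$.

For $i\in S$, (19) gives $w_i(V)\le d_i+|\bar v_i|+\sqrt{2|x_i^\star|d_i}$. Consequently,
$$\sqrt\phi\,w_i(V)\le\tfrac32d_i+|\bar v_i|+\phi|x_i^\star| .$$
Sum over $S$ and add the rows outside $S$. With $F=\phi s^{-1/2}\|x^\star\|_1$, we get
$$\sqrt{\phi/s}\,\|V\|\le\tfrac32t+h+F .$$
Since $\sqrt3+\frac32\sqrt6<6$, inequality (23) implies (20). Lemma 11 and the bound $Z\le\widehat\sigma R$ finish the proof. ∎

## Appendix E: Proofs of Theorems 7 and 8

**Proof of Theorem 7.** (i) A random row of $A$, restricted to $S$, is uniform among the $s$ characters of $S$. Let $x^\star$ equal $-1$ at the origin, $1$ elsewhere on $S$, and $0$ outside $S$. For each character $\chi$, extended by zero, $\langle x^\star,\chi\rangle$ equals $-2$ or $s-2$, and so is nonzero.

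Suppose that sample $j$ misses $\chi$. By orthogonality, $A[\mathcal I_j]\chi=0$, so adding a multiple of $\chi$ to column $j$ of $X^\star$ preserves feasibility. The derivative of $\|X\|$ in this direction is $\langle x^\star,\chi\rangle/K\ne0$. Hence every minimizer has $\|x^J\|_1\le\|\widehat X\|<\|x^\star\|_1$, and recovery fails.

Let $W$ count the pairs $(j,\chi)$ such that sample $j$ misses $\chi$. Then
$$\mathbb EW=sK(1-1/s)^L\ge sKe^{-L/(s-1)}.$$
The indicators have nonpositive covariances, because different samples are independent and $(1-2/s)^L\le(1-1/s)^{2L}$. Chebyshev's inequality gives $\mathbb P\{W=0\}\le1/\mathbb EW$, as required.

(ii) Let $s'$ be the largest power of two below $s/C_0^2$. For large $n$, (P3) applies with $pn=c_1s'\log s'\log(n/s')$. If $c_0$ is small, then $pn\ge2KL$, so the random set in (P3) has at least $KL$ elements with probability $1-o(1)$.

Conditionally on their sizes, this set and the set of distinct bootstrapped indices are both uniform. They can therefore be coupled so that the former contains the latter with probability $1-o(1)$. So, with probability $1-o(1)$, all $K$ samples annihilate some nonzero $s'$-sparse $x^\star$. For this signal $\widehat X=0$, and
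$$\|x^J-x^\star\|_2=\|x^\star\|_2\ge\|x^\star\|_1/\sqrt{s'}>C_0s^{-1/2}\|x^\star\|_1 .$$

For the final assertion, (i) forces $L\ge(s-1)\log(sK/2)$. Since $\|e\|_1\le\|x^\star\|_1$, part (ii) forces $KL>c_0s\log s\log(n/s)$. Averaging these two lower bounds on $L$ gives the claim. ∎

**Proof of Theorem 8.** Let $x^\star$ be the indicator of a uniformly random coset $b+S$, independent of the bootstrap. Then
$$y_r=s(-1)^{\langle r,b\rangle}\mathbf 1\{r\in S^\perp\}.$$
The number of indices of $\mathcal I_j$ in $S^\perp$ has mean $L/s\le\frac12\dim S^\perp$. By Markov's inequality, with probability at least $1/2$ these indices do not span $S^\perp$. In that case, given the data of sample $j$, the coset is uniform among at least two disjoint candidates.

Because $z=0$, basis pursuit and the LASSO both return a vector with $\|\widehat x_j\|_1\le\|x^\star\|_1=s$. So the conditional mean of $\langle\widehat x_j,x^\star\rangle$ is at most $s/2$ in the case above, and at most $s$ always. It follows that $\mathbb E\langle x^B,x^\star\rangle\le3s/4$, and
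$$\mathbb E\|x^B-x^\star\|_2\ge s^{-1/2}\,\mathbb E\langle x^\star-x^B,x^\star\rangle\ge\sqrt s/4 .$$
Some fixed coset attains at least this average. Its indicator has Euclidean norm $\sqrt s$, which proves the theorem. ∎
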